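# A short convergence proof for a decomposition algorithm in two-stage unit-commitment

Claude

*Autonomous unpublished manuscript*

**Abstract** The decomposition algorithm of van Ackooij and Malick approximates a convexified recourse function by cutting planes. Their convergence theorem assumes that the iterates eventually stay in a compact subset of the relative interior of its domain, where the second-stage duals are solved exactly and the infeasibility threshold is inactive. It concludes that the algorithm stops at an approximate solution of the convexified problem. In this paper, we give an elementary proof of this theorem. Termination is obtained by comparing late cuts with one fixed cut near one cluster point. No continuity of the recourse function, bound on subgradients, or covering argument is needed. For mixed-integer linear units, the same proof allows iterates on the boundary of the domain.

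**Keywords** stochastic unit-commitment, cutting planes, finite termination, Lagrangian duality

**Mathematics Subject Classification** 90C15 · 90C25 · 65K05

## 1 Introduction

In two-stage unit-commitment, a production schedule is chosen before the load is known and revised once part of the load has been observed. Both stages are large nonconvex problems. Van Ackooij and Malick [12] treat them by Lagrangian relaxation: the second stage supplies cuts, and the first stage supplies a lower bound and, through a heuristic, a new schedule. Their main theoretical result [12, Theorem 1] gives conditions under which this process stops, and bounds the error of the last schedule.

Results of this type are usually proved as for Kelley's method [8]; see also [3, 7]. One bounds the slopes of the cuts, deduces that unsuccessful iterates stay a fixed distance apart, and contradicts compactness. Most of the work goes into the slope bound.

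In this paper, we use a bound on the *values* of the cuts instead. It is available at no cost: wherever the convexified recourse is feasible, it costs no more than the most expensive schedule. Near a cluster point of the iterates, this bound prevents any cut from rising much above one well-chosen old cut, and the stopping test is then met.

The paper is organized as follows. Section 2 sets the notation and reviews earlier arguments. Section 3 contains the whole proof, including the duality facts it needs; no result of [12] is invoked. Section 4 discusses the assumptions.

## 2 The algorithm: notation, assumptions, and earlier analyses

### 2.1 The convexified two-stage problem

As in [12], the technically feasible schedules form a nonempty compact set $X^1\subset\mathbb R^n$. The cost $f:\mathbb R^n\to\mathbb R$ is nonnegative and convex, hence continuous. We set
$$M:=\max_{y\in X^1}f(y).$$
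The load constraints define $X^2:=\{x: s^d\le D-Ax\le s^u\}$. There are scenarios $\xi_1,\dots,\xi_S$ with probabilities $p_j>0$.

In scenario $\xi$, a revision $y$ of the schedule $x$ must satisfy $Py=Px$ and $s^d\le D(\xi)-Ay\le s^u$. We write these conditions as $h_{x,\xi}(y)\le0$, where
$$h_{x,\xi}(y):=\big(Px-Py,\ \ Py-Px,\ \ s^d-D(\xi)+Ay,\ \ D(\xi)-Ay-s^u\big).$$
The second-stage dual function is
$$\theta_{x,\xi}(\lambda):=\min_{y\in X^1}\ f(y)+\lambda^\top h_{x,\xi}(y),\qquad\lambda\ge0 .$$
This is the dual function of [12], with the free multiplier of $Px=Py$ written as a difference of two nonnegative ones. For fixed $\lambda$ and $\xi$, it is affine in $x$.

Let $f^{**}_{X^1}$ be the closed convex envelope of $f$ restricted to $X^1$. The convexified recourse functions are
$$\bar c(x,\xi):=\inf\{f^{**}_{X^1}(y): y\in\operatorname{conv}X^1,\ h_{x,\xi}(y)\le0\},\qquad \bar v(x):=\sum_{j=1}^Sp_j\,\bar c(x,\xi_j),$$
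and the convexified problem is
$$\mathrm{val}:=\inf\{f(x)+\bar v(x):x\in X^1\cap X^2\}.\tag{1}$$

### 2.2 Description of the method

At iteration $k$, affine cuts $\ell_1,\dots,\ell_{k-1}$ are available, and the model is $\check v_k:=\max_{i<k}\ell_i$. At $k=1$ the recourse is ignored: $\check v_1:=0$ and the multiplier $\mu$ below is absent. A tolerance $\delta_{\rm tol}>0$ and a threshold $\theta_{\rm feas}>0$ are given.

**Step 1 (Lower bound)** A bundle method returns $\mu$ in the unit simplex and $\nu_1,\nu_2\ge0$, with dual value
$$\Theta^k:=\min_{x\in X^1}\ f(x)+\sum_{i<k}\mu_i\ell_i(x)+\nu_1^\top(s^d-D+Ax)+\nu_2^\top(D-Ax-s^u).$$

**Step 2 (Schedule)** An arbitrary heuristic returns $x^k\in X^1\cap X^2$. Set $\Delta_G^k:=f(x^k)+\check v_k(x^k)-\Theta^k$.

**Step 3 (Cut)** For each $j$, maximize $\theta_{x^k,\xi_j}$, interrupting if the value reaches $\theta_{\rm feas}$. With the resulting multipliers $\lambda^{k,j}\ge0$, set
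$$\ell_k(x):=\sum_{j=1}^Sp_j\,\theta_{x,\xi_j}(\lambda^{k,j}),\qquad \Delta_A^k:=\check v_{k+1}(x^k)-\check v_k(x^k).$$

**Step 4 (Test)** Stop if $\check v_{k+1}(x^k)\le\theta_{\rm feas}$ and $\Delta_A^k<\delta_{\rm tol}$. Otherwise go to iteration $k+1$.

We omit the optional post-treatment, which takes place after the loop. The threshold serves to detect infeasible recourse, and the analysis of [12] treats it as inactive at feasible points. We make this convention explicit.

**(T)** If $x^k\in\operatorname{dom}\bar v$, then Step 3 returns dual maximizers and the threshold test of Step 4 is passed.

The first part is used in [12] after its equation (16) and in its Proposition 3. The second is used in the proof of its Theorem 1, where non-termination is identified with failure of the test on $\Delta_A^k$. Section 4.2 gives sufficient conditions on $\theta_{\rm feas}$ and shows that (T) cannot simply be dropped.

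### 2.3 What existing arguments require

The proof in [12] covers the compact set containing the iterates by balls, in order to thicken it inside the domain. It then invokes the convexity and Lipschitz continuity of $\bar v$, bounds the subgradients, and separates the iterates. If the domain has empty interior, these steps must be carried out in its affine hull, with projected subgradients. Related multistage analyses also use uniformly Lipschitz models, combined with compactness [4, 5] or with a volume potential [9].

The closest argument we know without slope estimates is that of Fang, Yang, Byeon and Wang [1, Proposition 2]. It concerns a Benders method whose recourse is finite on a polytope. Valid cuts are compared at the vertices, along a subsequence chosen to control the differences at all vertices simultaneously. To use it here, one would first have to enclose the iterates in a polytope contained in the domain.

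The argument below needs neither a polytope nor an extraction on the cuts. Its two ingredients are classical. Fixing one nearly maximal member of a family at a point is the idea of Dini's theorem [11, Theorem 7.13], used for recourse approximations in [6]. Shrinking the domain towards a point is the usual way to prove upper semicontinuity of convex functions; see [10, §10] and [2]. Our contribution is to combine them directly, using the constant $M$.

## 3 Convergence analysis

### 3.1 One old cut is enough

The following lemma is the whole termination argument. Recall that $x^*\in\operatorname{ri}W$ means that $x^*\in W$ and that $W$ contains all points of its affine hull sufficiently close to $x^*$.

**Lemma 1 (Comparison with a fixed cut)** *Let $\ell_1,\ell_2,\dots$ be affine functions, all bounded above by $M\in\mathbb R$ on a set $W\subset\mathbb R^n$. Let $(x^k)$ lie in $W$ for large $k$ and have a cluster point $x^*\in\operatorname{ri}W$. Then for every $\delta>0$ there is an index $i$ such that*
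$$\ell_k(x^k)<\ell_i(x^k)+\delta\qquad\text{for infinitely many }k.$$

*Proof* Let $a:=\sup_j\ell_j(x^*)\le M$. Choose $i$ with $a<\ell_i(x^*)+\delta$, and then $s\in(0,1)$ so small that
$$b:=(1-s)a+sM<\ell_i(x^*)+\delta .$$
Set $z^k:=x^*+(x^k-x^*)/s$. Along a subsequence with $x^k\to x^*$, the points $z^k$ tend to $x^*$ within the affine hull of $W$. For all large $k$ in this subsequence we therefore have $z^k\in W$ and $b<\ell_i(x^k)+\delta$, so that
$$\ell_k(x^k)=(1-s)\,\ell_k(x^*)+s\,\ell_k(z^k)\le b<\ell_i(x^k)+\delta.\qquad\square$$

### 3.2 Bounds given by duality

We next prove the standard Lagrangian facts behind the method (compare [12, Proposition 1]). Part (i) supplies the bound required by Lemma 1. Part (ii) is needed only for the quality of the last iterate.

**Proposition 1 (Dual bounds)** *For all $x$ and $\xi$:*

*(i) $\theta_{x,\xi}(\lambda)\le\bar c(x,\xi)$ for all $\lambda\ge0$, and $\bar c(x,\xi)\in[0,M]\cup\{+\infty\}$;*

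*(ii) $\sup_{\lambda\ge0}\theta_{x,\xi}(\lambda)=\bar c(x,\xi)$.*

*Proof* Write $h=h_{x,\xi}$. The set $\Gamma:=\operatorname{conv}\{(y,f(y)):y\in X^1\}$ is compact, being the convex hull of a compact set. The convex hull of the epigraph of $f$ over $X^1$ is $\Gamma+(\{0\}\times\mathbb R_+)$. It is closed, so it is the epigraph of $f^{**}_{X^1}$. Using also that $h$ is affine, we get
$$\bar c(x,\xi)=\inf\{r:(y,r)\in\Gamma,\ h(y)\le0\},\qquad \theta_{x,\xi}(\lambda)=\min_{(y,r)\in\Gamma}\ r+\lambda^\top h(y).$$
This gives (i), because $0\le r\le M$ on $\Gamma$.

For (ii), take a real number $\alpha<\bar c(x,\xi)$. The compact convex set $\{(h(y),r-\alpha):(y,r)\in\Gamma\}$ does not meet the nonpositive orthant. Strict separation from this closed convex cone gives $(\lambda,t)\ge0$ with
$$\lambda^\top h(y)+t(r-\alpha)>0\qquad\text{for all }(y,r)\in\Gamma .$$
By compactness, this remains true when $t$ is slightly increased, so we may assume $t>0$. Dividing by $t$ gives $\theta_{x,\xi}(\lambda/t)>\alpha$. $\square$

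### 3.3 The convergence theorem

We can now prove [12, Theorem 1].

**Theorem 1 (Finite termination)** *Consider the algorithm of section 2.2, with convention (T). Assume that, from some iteration of the run onwards, all iterates lie in a compact set $C\subset\operatorname{ri}(\operatorname{dom}\bar v)$. Then the algorithm stops after finitely many iterations, and its last iterate is $(\delta_{\rm tol}+\Delta_G^{\rm final})$-optimal for (1).*

*Proof* By Proposition 1(i), every cut satisfies $\ell_k\le\bar v$, and $0\le\bar v\le M$ on $W:=\operatorname{dom}\bar v$.

Suppose that the run is infinite. The iterates have a cluster point in $C$, so Lemma 1 gives indices $k>i$ with $x^k\in C$ and
$$\ell_k(x^k)<\ell_i(x^k)+\delta_{\rm tol}\le\check v_k(x^k)+\delta_{\rm tol}.$$
Since $\check v_{k+1}=\max\{\check v_k,\ell_k\}$, we get $\Delta_A^k<\delta_{\rm tol}$. By (T) the algorithm stops at iteration $k$, a contradiction.

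Now let $k$ be the last iteration. On $X^1\cap X^2$, the function minimized in Step 1 is at most $f+\bar v$, so $\Theta^k\le\mathrm{val}$. Since $x^k\in C$, (T) and Proposition 1(ii) give $\bar v(x^k)=\ell_k(x^k)\le\check v_{k+1}(x^k)$. By the definitions of the two gaps,
$$f(x^k)+\bar v(x^k)\le f(x^k)+\check v_{k+1}(x^k)=\Theta^k+\Delta_G^k+\Delta_A^k<\mathrm{val}+\Delta_G^k+\delta_{\rm tol}.\tag{2}$$
This is the announced bound. $\square$

## 4 The proof in perspective

Theorem 1 is now proved. This section looks at how its assumptions were used.

### 4.1 Iterates on the boundary

The relative interior assumption is restrictive in practice. Suppose that a unit produces nothing during a period fixed by $P$. The schedule then lies on the relative boundary of $\operatorname{dom}\bar v$, unless that output vanishes on the whole domain. For bounded mixed-integer linear units, our proof covers such schedules too.

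**Corollary 1 (Mixed-integer linear units)** *Assume (T), and let $X^1$ be a finite union of polytopes. If, from some iteration of the run onwards, all iterates lie in $\operatorname{dom}\bar v$, then the conclusions of Theorem 1 hold.*

*Proof* Since $\operatorname{conv}X^1$ is a polytope, each $\operatorname{dom}\bar c(\cdot,\xi_j)$ is the projection of a polyhedron. Their intersection $W=\operatorname{dom}\bar v$ is thus a polyhedron. An infinite run has a cluster point $x^*$ in the compact set $X^1\cap W$.

Lemma 1 used the relative interior only to obtain $z^k\in W$ for $x^k$ close to $x^*$, and this still holds. An inequality defining $W$ that is active at $x^*$ holds at $z^k$ because it holds at $x^k$. The finitely many inactive ones hold because $z^k$ is close to $x^*$. The rest of the proof is unchanged. $\square$

### 4.2 On the convention (T)

*Sufficient conditions.* Suppose that Step 3 returns a maximizer whenever it is not interrupted. Then (T) holds if $\theta_{\rm feas}>M$, by Proposition 1(i).

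Under the same supposition, (T) can also be replaced by a condition in the style of [12, Proposition 2]:
$$\Delta_G^k\le\Delta\ \text{ for all }k,\qquad p_{\min}\,\theta_{\rm feas}\ge\mathrm{val}+\Delta+\delta_{\rm tol},$$
where $p_{\min}:=\min_jp_j$. Indeed, we used (T) only at iterations with $\Delta_A^k<\delta_{\rm tol}$. At such an iteration, the identity in (2), together with $\Theta^k\le\mathrm{val}$ and $f\ge0$, gives
$$\ell_k(x^k)\le\check v_{k+1}(x^k)<p_{\min}\theta_{\rm feas}.$$
So the threshold test is passed. The returned dual values are nonnegative and their expectation is $\ell_k(x^k)$. None of them has therefore reached $\theta_{\rm feas}$, and all are maximal.

*Some condition is needed.* Requiring only that $\theta_{\rm feas}$ exceed the optimal value is not enough. Take one scenario, $n=1$, $X^1=[0,4]$, $f(x)=|x|$, $P=A=1$, $D=D(\xi)=2$ and $s^u=-s^d=2$. Then $\bar v(x)=x$ on its domain $[0,4]$, and the optimal value is $0$. Let $\theta_{\rm feas}=1$, let the heuristic always return the interior point $2$, and start Step 3 at an optimal multiplier. Then $\check v_{k+1}(x^k)=2>\theta_{\rm feas}$ for all $k$, and the algorithm never stops.

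*Inexact duals.* Lemma 1 does not require tight cuts. Suppose that (T) is weakened so that the duals are solved only to accuracy $\varepsilon$. Termination is unaffected, and (2) holds with $\varepsilon$ added to the upper bounds.

## 5 Conclusion

We have proved the convergence theorem of [12] under the assumptions of its original analysis. Termination follows from a cluster point and one convex combination, and the error bound follows from Lagrangian duality. The argument also covers boundary iterates for mixed-integer linear units. It gives no bound on the number of iterations, and it does not address runs that leave the domain of the convexified recourse function infinitely often.
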